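# Data-Dependent Linear Embeddings in One or a Few Passes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how well $n$ unit vectors can be embedded linearly into $\mathbb R^m$ using $p$ passes over the data, given that some orthonormal embedding into $\mathbb R^k$ has distortion at most $\epsilon$. Write $L=\log(1/\epsilon)$ and $\Lambda=1+(k/m)\log^{(p)}(1/\epsilon)$, where $\log^{(p)}$ is the iterated logarithm. First, for $m\ge 8k$ and $n\le 2^m$, we give a randomized polynomial-time algorithm that stores $O(k(L+p))$ vectors and achieves distortion $O(\epsilon\sqrt{\Lambda\log n/m})$. It rests on a Johnson–Lindenstrauss lemma that preserves $\Omega(m^2)$ prescribed inner products exactly. If the output must be orthonormal, we achieve $O(\epsilon\Lambda)$ for $m\ge2k$. Second, we prove that both bounds are optimal up to constant factors among all randomized algorithms with $S$ bits of memory, provided that $k\ge L\log(LS)$, $n\ge(mLS)^{10p}$, and the ambient dimension is at least $6m$. In this range, with $m=\Theta(k)$, a single pass costs a factor $\Theta(\sqrt L)$ for linear embeddings and $\Theta(L)$ for orthonormal ones. Removing the loss takes $\log^*(1/\epsilon)\pm O(1)$ passes.**

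## I. Introduction

A random projection reduces the dimension of a dataset without looking at it. An embedding fitted to the data can be far more accurate, but fitting it requires access to the data. We study the case in which that access is a stream too long to store.

Let $V$ be a sequence of $n$ unit vectors in $\mathbb R^d$. A matrix $\Phi\in\mathbb R^{m\times d}$ has *distortion* at most $\delta$ on $V$ if

$$\big|\,\|\Phi v\|^2-1\,\big|\le\delta\qquad\text{for all }v\in V. \tag{1}$$

The embedding is *orthonormal* if its rows are orthonormal. Its distortion is then $\max_v \operatorname{dist}(v,W)^2$, where $W$ is its row space. Let $\epsilon_{opt}(k)$ be the least distortion of an orthonormal embedding into $\mathbb R^k$.

The Johnson–Lindenstrauss (J-L) lemma [2] gives distortion $O(\sqrt{\log n/m})$ when $n\le 2^m$. Grant, Hegde and Indyk [1] asked whether one can do better by examining a dataset with low-dimensional structure, and gave two algorithms. One makes a single pass and outputs a general linear map, but it has an additive error and takes time exponential in $k$. The other finds $2k$ orthonormal rows with distortion $2\epsilon_{opt}(k)$ in polynomial time, but it solves a semidefinite program over the whole dataset.

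We determine how much a streaming algorithm can gain from such structure when it may use at least a constant multiple of $k$ dimensions. The answer depends on whether its output must be orthonormal.

### A. Our Contributions

Throughout, the algorithm is given $k$, $m$ and $\epsilon\in(0,1/2]$, and is promised that $\epsilon_{opt}(k)\le\epsilon$. We write $\log$ for $\log_2$ and put

$$L_0=1/\epsilon,\quad L_{i}=\max\{1,\log L_{i-1}\},\quad L=L_1,\quad \Lambda=1+\frac{kL_p}{m}.$$

All implicit constants are absolute. In particular, they do not depend on $p$.

- We give a $p$-pass algorithm that stores $O(k(L+p))$ input vectors. For $m\ge8k$ and $2\le n\le2^m$, it outputs a linear embedding that, with probability $0.9$, has distortion
$$O\Big(\epsilon\sqrt{\Lambda\cdot\tfrac{\log n}{m}}\Big)$$
(Theorem 3.2). For $m\ge 2k$, it also outputs an orthonormal embedding with distortion $O(\epsilon\Lambda)$ (Theorem 2.1).
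- We prove that no randomized $p$-pass algorithm with $S$ bits of memory improves either bound by more than a constant factor (Theorems 4.1 and 5.1). This requires $k\ge L\log(LS)$, $d\ge6m$ and $n\ge(mLS)^{10p}$. For example, if $\epsilon=1/k$, then $S$ may be as large as $2^{\Omega(k/\log k)}$.
- We construct a random positive semidefinite matrix of rank at most $q$ that agrees with the identity on any $q^2/40$ prescribed linear functionals and still satisfies the J-L tail bound for deviations up to a constant (Theorem 3.1).

With unlimited memory, the corresponding optimal distortions are $\Theta(\epsilon\sqrt{\log n/m})$ and $\Theta(\epsilon)$. So streaming costs a factor $\Lambda$ for orthonormal embeddings, and general linear maps reduce this to its square root.

Our running times count exact real arithmetic, eigendecompositions, Gaussian samples and one semidefinite program. Our lower bounds allow unlimited computation and free access to a random string. They assume only that $S$ bits are kept between consecutive vectors, and that the output is determined by the final state and the random string.

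### B. Applications

- *Designing measurements from a training stream*: One pass and
$$m=O\big(k+\log n+\sqrt{kL\log n}\big)$$
measurements give distortion at most $\epsilon$. This is $O(k)$ when $\log n=O(k/L)$. In the range of our lower bound, orthonormal measurements with distortion $O(\epsilon)$ need $m=\Omega(kL)$.
- *Subspace fitting*: Suppose that we want an $O(k)$-dimensional subspace within $O(\sqrt\epsilon)$ of every input vector. Then $\log^*(1/\epsilon)$ passes suffice. In the range of our lower bound, $\log^*(1/\epsilon)-O(1)$ passes are necessary.

### C. Prior Work

Computing $\epsilon_{opt}(k)$ is a form of the outer radius problem, for which Varadarajan et al. [3] give an $O(\log n)$-approximation. Neumayer and Ullrich [4] obtain a sharp bicriteria bound from subsets of maximum volume. Both results assume access to the whole dataset. Larsen and Nelson [5] prove that the J-L bound is optimal for linear maps on worst-case data.

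The closest streaming result is that of Esfandiari et al. [6]. In one pass they keep $O(k\log^2 n\kappa)$ vectors, where $\kappa$ is a condition number. These vectors approximate the maximum distance to every $k$-dimensional subspace within a factor $O(\sqrt k\log n\kappa)$. Their lower bound concerns summaries that answer all such queries, and does not address finding one good embedding.

Logarithmic losses also appear in the streaming ellipsoid algorithms of Woodruff and Yasuda [7] and of Makarychev, Manoj and Ovsiankin [8]. The latter authors show that nearly such a loss is needed in ellipsoidal rounding by *monotone* algorithms. Section II uses the determinant potential of these works and of Cohen, Musco and Pachocki [9]. For $p=1$, Theorem 2.1 is a routine consequence of that technique.

Treating a dominant subspace exactly and the residual randomly is familiar from trace estimation [10]. Applied directly here, it loses a factor $\Lambda$, and Theorem 3.1 is what reduces the loss to $\sqrt\Lambda$. That theorem combines the J-L guarantee with the rank bound of Barvinok and Pataki [11], [12]. Its proof is a matrix version of the walk of Lovett and Meka [13]. Bansal [14] combined exact constraints with concentration in a similar way for linear programs.

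Our lower bound hides one relevant vector among many nearly orthogonal ones, as Agarwal and Sharathkumar [15] do. It treats several passes by round elimination [16].

## II. Covering by Ellipsoids

We first summarize the stream by a few ellipsoids, each built from input vectors of small total weight. Call $\sum_{v\in V}w_vvv^T$ a *combination of weight $w$* if $w_v\ge0$ and $\sum_v w_v\le w$.

Fix a $k$-dimensional subspace $U$ within distance $\sqrt\epsilon$ of every vector of $V$. If $A$ is a combination of weight $w$ with eigenvalues $a_1\ge a_2\ge\cdots$, then

$$\sum_{i>k}a_i\le\operatorname{tr}(P_{U^\perp}AP_{U^\perp})\le w\epsilon. \tag{2}$$

*Lemma 1:* There is a deterministic polynomial-time algorithm that makes $p$ passes, stores $O(k(L+p))$ vectors, and returns combinations $A_1,\dots,A_T$ of weight $8k$, with $T\le7L_p$. Every $v\in V$ satisfies

$$vv^T\preceq 8\epsilon I+A_j\qquad\text{for some }j. \tag{3}$$

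*Proof:* Put $\lambda=8\epsilon$. A pass starts from a combination $A=A_0$ of weight $4k$ and is divided into epochs. When $v$ arrives with $v^T(\lambda I+A)^{-1}v>1$, we store $v$ and add $vv^T$ to $A$. After $4k$ additions, epoch $j$ ends: we record $A_j=A$ and replace $A$ by $A/2$. We also record $A$ at the end of the pass.

Each recorded matrix has weight $8k$. Since $A$ only grows within an epoch, (3) holds.

To count the epochs, we follow the potential $\ln\det(\lambda I+A)$. Each addition raises it by at least $\ln2$. Halving $A$ lowers the term of an eigenvalue $a$ by at most $\min\{\ln2,\,a/(2\lambda)\}$. By (2), the total decrease is at most $k\ln2+k/2$. Hence a complete epoch raises the potential by at least $3k\ln 2-k/2\ge k$.

Let $G_0=\lambda I+A_0$, and suppose that $vv^T\preceq RG_0$ for all $v\in V$. At the start of any epoch, $A\preceq A_0+B$ for some combination $B$ of weight $4k$. The matrix $\tilde B=G_0^{-1/2}BG_0^{-1/2}$ has trace at most $4kR$.

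Each $G_0^{-1/2}v$ lies within $\sqrt{\epsilon/\lambda}$ of the subspace $G_0^{-1/2}U$. As in (2), the eigenvalues of $\tilde B$ after the first $k$ therefore sum to at most $k/2$. So the potential has risen by at most

$$\ln\det(I+\tilde B)\le k\ln(1+4R)+k/2.$$

It follows that the pass records $T\le\ln(1+4R)+3/2$ matrices.

The first pass uses $A_0=0$, so we may take $R=1/\lambda\le L_0$. Each later pass uses $A_0=\frac1{2T}\sum_jA_j$ from the preceding pass, and (3) allows $R=2T$. If $R\le14L_{i-1}$ in pass $i$, then that pass has

$$T\le\ln(57L_{i-1})+3/2\le7L_i.$$

The bound on $T$ follows by induction. The number of stored vectors is at most $28k\sum_{i\le p}L_i=O(k(L+p))$. ∎

*Theorem 2.1:* For $m\ge2k$, the output of Lemma 1 yields, in polynomial time, an orthonormal embedding into at most $m$ dimensions with distortion $O(\epsilon\Lambda)$.

*Proof:* Let $W$ be spanned by the top $m$ eigenvectors of $\sum_jA_j$. By (2), every remaining eigenvalue is at most $8kT\epsilon/(m+1-k)\le16kT\epsilon/m$. By (3), $\operatorname{dist}(v,W)^2\le8\epsilon+16kT\epsilon/m$ for all $v\in V$. ∎

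## III. Constrained Random Projections

The residuals in Theorem 2.1 may have squared length of order $\epsilon\Lambda$. However, each ellipsoid has only a few long axes. We therefore want a random projection that is exact on the important pairs of axes within each ellipsoid.

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and use $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

*Theorem 3.1:* Let $q\ge1$ be an integer, and let $\mathcal C$ be a linear space of symmetric $d\times d$ matrices with $\dim\mathcal C\le q^2/40$. In expected polynomial time, one can sample a matrix $X\succeq0$ of rank at most $q$ with the following properties.

1. $\langle X-I,C\rangle=0$ for every $C\in\mathcal C$.
2. For each fixed symmetric $H$ and each $\ell\in[1,4q]$, with probability at least $1-14e^{-\ell}$,
$$|\langle X-I,H\rangle|=O\big(\|H\|_*\sqrt{\ell/q}\big).$$

*Proof:* We reduce the rank in phases, starting from $X=I$. Suppose that $X=YY^T$, where $Y$ has $R>q$ linearly independent columns. A phase replaces $X$ by $Y(I+Z)Y^T$, where $Z$ is a symmetric $R\times R$ matrix satisfying

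$$-I\preceq Z\preceq I,\qquad Z\perp Y^T\mathcal CY. \tag{4}$$

This preserves positive semidefiniteness and property 1.

*One phase.* We find $Z$ by a walk that starts at $0$. Let $K(Z)$ be the span of the eigenvectors of $Z$ with eigenvalue $\pm1$. The walk stops once $\dim K(Z)\ge R/2$.

Until then, consider the symmetric matrices that vanish on $K(Z)$ and are orthogonal to $Y^T\mathcal CY$. They form a space of dimension at least $R^2/8-R^2/40=R^2/10$. Choose $\Gamma$ uniformly from the Frobenius unit sphere of this space. Let $a\le1$ be the largest number for which both $Z+a\Gamma$ and $Z-a\Gamma$ satisfy (4). Move to one of these two matrices, each with probability $1/2$.

A step raises $\|Z\|_F^2$ by $a^2$ in expectation, and $\|Z\|_F^2\le R$ always. So the expected number of steps with $a=1$ is at most $R$. The space $K(Z)$ never shrinks, and a step with $a<1$ enlarges it with probability at least $1/2$. So the expected number of such steps is at most $2R$. Hence the walk stops within $6R$ steps with probability at least $1/2$. If it does not, we discard it and start again from $0$.

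A uniform unit vector $\Gamma$ in dimension $D$ satisfies $\mathbb E\cosh\langle\Gamma,h\rangle\le e^{\|h\|^2/(2D)}$. Fix a symmetric matrix $H'$. Because $a\le1$ and the sign of the step is uniform, each step multiplies the conditional expectation of $e^{s\langle Z,H'\rangle}$ by at most $e^{5s^2\|H'\|_F^2/R^2}$. After at most $6R$ steps,

$$\mathbb E\,e^{s\langle Z,H'\rangle}\le e^{30s^2\|H'\|_F^2/R}.$$

Conditioning on success at most doubles probabilities. The accepted matrix therefore satisfies

$$\Pr\big[\,|\langle Z,H'\rangle|>u\|H'\|_F\,\big]\le4e^{-u^2R/120}. \tag{5}$$

Finally, we replace $Z$ by $-Z$ if necessary, so that $-1$ is an eigenvalue of multiplicity at least $R/4$. This affects neither (4) nor (5), and the new rank is at most $3R/4$.

*All phases.* Suppose first that $H\succeq0$. A phase changes $\langle X,H\rangle$ by $\langle Z,Y^THY\rangle$, and

$$\|Y^THY\|_F\le\operatorname{tr}(Y^THY)=\langle X,H\rangle.$$

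Give a phase of rank $R$ the index $g=\lfloor\log_{4/3}(R/q)\rfloor\ge0$. Different phases have different indices. Apply (5), conditionally on the earlier phases, with

$$u_g=\sqrt{120(\ell+g)(3/4)^g/q}.$$

Except with probability $\sum_g4e^{-\ell-g}\le7e^{-\ell}$, each phase multiplies $\langle X,H\rangle$ by a factor in $[1-u_g,1+u_g]$. Moreover, $\sum_gu_g=O(\sqrt{\ell/q})=O(1)$. The total change is therefore at most

$$\big(e^{\sum_gu_g}-1\big)\operatorname{tr}H=O\big(\sqrt{\ell/q}\,\operatorname{tr}H\big).$$

For general $H$, apply this to its positive and negative parts. ∎

We combine this with one result of [1, Section III]: *if a set of unit vectors has $\epsilon_{opt}(k)\le\epsilon$, then semidefinite programming finds a subspace of dimension at most $2k$ within distance $\sqrt{2\epsilon}$ of all of them.* We apply it only to the stored vectors.

*Theorem 3.2:* Let $m\ge8k$ and $2\le n\le2^m$. The output of Lemma 1 yields, in expected polynomial time, a linear embedding into $\mathbb R^m$ whose distortion is $O(\epsilon\sqrt{\Lambda\log n/m})$ with probability at least $0.9$.

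*Proof:* Let $W_1$ be the subspace that [1] finds for the stored vectors. Let $W_2$ be spanned by the top $\lfloor m/4\rfloor$ eigenvectors of $\sum_jA_j$. Then $W=W_1+W_2$ has dimension at most $m/2$.

Let $P$ be the projection onto $W^\perp$, and put $B_j=PA_jP$. The choice of $W_1$, and (2) applied to $\sum_j A_j$, give respectively

$$\operatorname{tr}B_j\le16k\epsilon,\qquad\|B_j\|\le h:=64kT\epsilon/m. \tag{6}$$

Set $q=\lfloor m/2\rfloor$ and $\theta=102\,k\epsilon\sqrt T/q$. Choose an orthonormal eigenbasis of each $B_j$. Whenever two of its vectors $b,b'$, possibly equal, have eigenvalues whose product exceeds $\theta^2$, include $bb'^T+b'b^T$ among the generators of a space $\mathcal C$.

By (6), the products of eigenvalues of $B_j$ sum to at most $(16k\epsilon)^2$. Hence

$$\dim\mathcal C\le T(16k\epsilon/\theta)^2\le q^2/40.$$

Sample $X=\Psi^T\Psi$ by Theorem 3.1, where $\Psi$ has $q$ rows. The output is

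$$\Phi v=(P_Wv,\ \Psi Pv),$$

with the first component written in an orthonormal basis of $W$.

Fix $v\in V$ and let $u=Pv$. Then $\|\Phi v\|^2-1=\langle X-I,uu^T\rangle$. By (3), $uu^T\preceq8\epsilon I+B_j$ for some $j$. We can therefore write $u=f+y$, where $f=B_j^{1/2}x$, $\|x\|\le1$ and $\|y\|^2\le8\epsilon$.

For each integer $s$, let $f_s$ be the component of $f$ on the eigenvalues of $B_j$ in $(2^s\theta,2^{s+1}\theta]$. Let $\xi_s$ be the norm of the corresponding component of $x$. Then $\|f_s\|\le\sqrt{2^{s+1}\theta}\,\xi_s$ and $\sum_s\xi_s^2\le1$.

The matrix $\sum_{s+s'\ge0}f_sf_{s'}^T$ lies in $\mathcal C$. By Cauchy–Schwarz, the rest of $ff^T$ has nuclear norm at most

$$\sum_{s+s'<0}\|f_s\|\|f_{s'}\|\le2\theta\sum_{g\ge1}2^{-g/2}\sum_s\xi_s\xi_{-g-s}\le5\theta.$$

Also $\|f\|^2\le h$. Thus $uu^T$ differs from an element of $\mathcal C$ by a symmetric matrix $H_v$ with

$$\|H_v\|_*\le5\theta+2\sqrt{8\epsilon h}+8\epsilon=O(\epsilon\sqrt\Lambda).$$

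Here we used $T\le7L_p$ and $k/m\le\sqrt{k/m}$.

The matrices $H_v$ do not depend on $X$, and $\|\Phi v\|^2-1=\langle X-I,H_v\rangle$. Apply Theorem 3.1 with $\ell=\ln(140n)\le4q$, and take a union bound over $V$. ∎

## IV. Hiding Directions

We now show that Theorem 2.1 is optimal. In the hard stream, most vectors stay close to a subspace that is tilted slightly from time to time. Each tilt makes one earlier group of vectors stand out, and that group is chosen only after the algorithm has seen it. The vectors double in length between tilts, so there is room for about $\log(1/\epsilon)$ tilts. Nesting the construction defeats one more pass and costs one more logarithm.

*Theorem 4.1:* Let $m\ge k\ge L\log(LS)$, and put $n_0=\max\{2m,(LS)^{5p}\}$. Consider a $p$-pass algorithm with $S$ bits of memory. Suppose that, on every stream of at most $n_0$ unit vectors in $\mathbb R^{6m}$ with $\epsilon_{opt}(k)\le\epsilon/9$, it outputs with probability at least $2/3$ an orthonormal embedding into at most $m$ dimensions with distortion at most $\delta$. Then $\delta=\Omega(\epsilon\Lambda)$.

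The slack in $\epsilon/9$ is for use in Section V. We need a standard packing of subspaces.

*Lemma 2:* If $0<\eta<1$ and $\kappa\ge64D/\eta^2$, then there are $\lfloor e^D\rfloor$ linear isometries $J_a:\mathbb R^D\to\mathbb R^\kappa$ with $\|J_a^TJ_b\|\le\eta$ for $a\ne b$.

*Proof:* Choose them independently and uniformly. For fixed unit vectors $x,y$ and $a\ne b$,

$$\Pr[\,|\langle J_ax,J_by\rangle|>\eta/2\,]\le2e^{-\kappa\eta^2/8}\le2e^{-8D}.$$

The operator norm is at most twice the maximum over pairs from a $1/4$-net of the sphere, and such a net has at most $9^D$ points. The total failure probability is at most $e^{2D}81^De^{-8D}<1$. ∎

*Proof of Theorem 4.1:* Put

$$s=\sqrt\epsilon/4,\qquad\mu=\lceil10m/k\rceil,\qquad\Delta=\Big\lfloor\sqrt{L_p/(2^{15}\mu)}\Big\rfloor.$$

If $\Delta<3$, then $\Lambda=O(1)$. In this case use the vectors $\sqrt{1-s^2}\,e_0+se_i$, for $1\le i\le2m$. They satisfy $\epsilon_{opt}(1)\le s^2$. Project any $m$-dimensional subspace onto the span of $e_1,\dots,e_{2m}$. Some $e_i$ has squared distance at least $1/2$ from the result, so $\delta\ge s^2/2$. This argument does not use the memory bound.

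From now on $\Delta\ge3$, so that $\Delta^2=\Omega(\Lambda)$.

*Parameters.* Let $t_0=1$ and $\rho_0=\Delta$. For $1\le i\le p$, define

$$t_i=2^{3i+9}\mu\rho_{i-1}^2t_{i-1},\qquad\rho_i=2^{t_i+i+1}\rho_{i-1}.$$

The number $t_i$ is at least each of $2^{3i+9}$, $\mu$ and $\rho_{i-1}$. It follows that $\rho_i\le2^{2t_i}$ and $t_{i+1}\le8t_i^3\,2^{4t_i}\le2^{5t_i}$. The choice of $\Delta$ gives $8t_1\le L_p$, and induction then gives $8t_i\le L_{p+1-i}$. With $t=t_p$, we obtain

$$p\le t\le L/8,\qquad\rho_p^2\le1/\epsilon. \tag{7}$$

Set $r=\lceil4m/t\rceil$, $M=tr$ and $N=100t^4S$. The hypothesis on $k$ gives

$$4m\le M\le5m,\qquad\ln(tN)\le5\log(LS)\le r. \tag{8}$$

*Spaces.* There are $t$ players. For each $i$, divide them into consecutive *$i$-blocks* of $t_i$ players.

Player $j$, viewed as a $0$-block, has a space of dimension $D_0=r$ with orthonormal basis $e_{j,1},\dots,e_{j,r}$. For $i\ge1$, the space of an $i$-block is the orthogonal sum of the spaces of its $(i-1)$-blocks and a new space $F$. Let $D_i$ be its dimension. We take

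$$\dim F=64D_{i-1}/\eta_i^2,\qquad\eta_i=2^{-i-1}/\rho_{i-1}.$$

Let $E_i$ be the orthogonal sum of the spaces of all $i$-blocks. Then $\dim E_0=M$, and the definition of $t_i$ gives $\dim E_i=(1+2^{-i-1}/\mu)\dim E_{i-1}$. Consequently,

$$\dim E_p-M\le M/\mu\le k/2. \tag{9}$$

In each $i$-block, fix an isometry $J_{j,l}$ for every player $j$ and every $l\in[N]$. It maps the space of the $(i-1)$-block containing $j$ into $F$. By Lemma 2 and (8), we can arrange that any two distinct isometries of the block satisfy $\|J^TJ'\|\le\eta_i$.

*Inputs.* Each player has a *record* at each level, and the record determines a list of vectors. At level $0$, the record $X_j^0$ is an independent uniform label $a_j\in[r]$. Its only vector is $\Delta e_{j,a_j}$.

At level $i\ge1$, draw independent uniform indices $\iota^i_j\in[N]$. The record $X_j^i$ has two parts.

- The first is a list $Y_1,\dots,Y_N$. Its entry at position $\iota^i_j$ is $X_j^{i-1}$. The other entries are fresh independent samples from the distribution of $X_j^{i-1}$.
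- The second consists of the indices $\iota_u^i$ of the players $u$ that precede $j$ in its $i$-block.

In particular, the record does not include $\iota_j^i$.

To define the vectors, number the players of an $i$-block as $1,\dots,t_i$. Define maps $\Sigma_j:F\to E_{i-1}$ by

$$\Sigma_j=\sum_{u\le j}2^{-u-i}J_{u,\iota_u^i}^T,\qquad\text{so that }\|\Sigma_j\|\le2^{-i}.$$

For each $l\in[N]$ and each vector $x$ of $Y_l$, player $j$ has the vector

$$y=2^{j+i}\big(J_{j,l}x-\Sigma_{j-1}J_{j,l}x\big). \tag{10}$$

The record $X_j^i$ determines this vector. By induction, $y$ lies in the space of the player's $i$-block and has norm at most $\rho_i$.

The stream lists the level-$p$ vectors, player by player. Each $y$ is presented as the unit vector

$$v=\sqrt{1-s^2\|y\|^2}\,e_0+sy,$$

where $e_0$ is a new coordinate. This is well defined by (7). The stream has $tN^p\le n_0$ vectors, and its dimension is at most $6m$ by (8) and (9).

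*The promise holds.* Let $\Pi_i:E_i\to E_{i-1}$ be the identity on $E_{i-1}$ and equal to $\Sigma_{t_i}$ on the space $F$ of each $i$-block. Then $\|\Pi_i\|\le\sqrt{1+4^{-i}}$. Any composition of consecutive maps $\Pi_i$ therefore has norm at most $e^{1/6}<1.2$.

For the vector (10),

$$\Pi_iy=\sum_{u\ge j}2^{j-u}J_{u,\iota_u^i}^TJ_{j,l}\,x.$$

This is within $2\eta_i\rho_{i-1}=2^{-i}$ of $x$ if $l=\iota_j^i$. Otherwise it is within $2^{-i}$ of $0$.

Let $\Pi=\Pi_1\cdots\Pi_p$. Summing these errors over the levels gives two facts about the level-$p$ vectors $y$ of player $j$.

- For every such $y$, the vector $\Pi y$ is within $1.2$ of either $0$ or $\Delta e_{j,a_j}$.
- For at least one such $y$, it is within $1.2$ of $\Delta e_{j,a_j}$.

Let $U$ be spanned by $e_0$, $\ker\Pi$ and the $t$ vectors $e_{j,a_j}$. By (7) and (9), $\dim U\le1+k/2+t\le k$. Since $\Pi$ is the identity on $E_0$, we have $y-\Pi y\in\ker\Pi$. By the first fact, every stream vector is within $1.2s<\sqrt\epsilon/3$ of $U$.

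*A good embedding reveals the labels.* Extend $\Pi$ by zero on the orthogonal complement of $E_p$. Suppose that a subspace $W$ of dimension at most $m$ has distortion at most $(s\Delta/4)^2$. By the second fact,

$$\operatorname{dist}(\Delta e_{j,a_j},\Pi W)\le1.2+0.3\Delta<\Delta/\sqrt2\qquad\text{for all }j.$$

Thus the list

$$\{(j,a):\|P_{\Pi W}e_{j,a}\|^2>1/2\}$$

contains every pair $(j,a_j)$. It has at most $2m\le M/2$ elements, because the squared norms sum to at most $m$. Note that $\Pi$ depends only on the indices $\iota_j^i$.

*The labels cannot be learned.* Consider the following game at level $i$. Player $j$ receives $X_j^i$, and both public and private randomness are allowed. In each of $i$ rounds, the players in order write $S$ bits each on a shared board. A referee then sees the board, the public randomness and all the indices $\iota^1,\dots,\iota^i$. The referee lists at most $M/2$ pairs, and wins if the list contains every $(j,a_j)$.

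Let $w_i$ be the best winning probability. At level $0$ the list is independent of the labels. If it contains $r_j$ pairs for player $j$, it wins with probability $\prod_j(r_j/r)\le2^{-t}$. Hence $w_0\le2^{-t}$. We claim that

$$w_i\le w_{i-1}+t\sqrt{S/N}. \tag{11}$$

Fix an optimal level-$i$ protocol, which we may take to be deterministic. Let $\omega$ comprise all labels, indices and records up to level $i-1$. Let $z_j$ consist of $\iota_j^i$ and the first message of player $j$.

Given $\omega$ and $z_{<j}$, the law of $z_j$ depends only on $z_{<j}$ and $X_j^{i-1}$. Denote it by $K_j(\cdot\mid z_{<j},X_j^{i-1})$. Let $\bar K_j(\cdot\mid z_{<j})$ be its average over the marginal distribution of $X_j^{i-1}$.

Fix any value of $z_{<j}$, and draw $X_j^{i-1}$ from this marginal. Then $Y_1,\dots,Y_N$ are independent and identically distributed, and they are independent of $\iota_j^i$. The message $\mathsf m$ is an $S$-bit function of them. Hence the mutual information satisfies

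$$I(X_j^{i-1};z_j)=\frac1N\sum_{l=1}^NI(Y_l;\mathsf m)\le\frac SN.$$

By Pinsker's inequality, the expected total variation distance between $K_j$ and $\bar K_j$ is at most $\sqrt{S/N}$.

Now replace $K_j$ by $\bar K_j$ for $j=1,\dots,t$, in that order. When we make the $j$th replacement, $z_{<j}$ is already independent of $\omega$, so the preceding bound applies. Thus $(\omega,z)$ is within total variation distance $t\sqrt{S/N}$ of a pair $(\omega,\bar z)$ in which $\bar z$ is independent of $\omega$.

The level-$(i-1)$ players can therefore proceed as follows. They sample $\bar z$ publicly. Player $j$ privately samples its list $Y_1,\dots,Y_N$ from the true conditional law given $X_j^{i-1}$ and $z_{\le j}=\bar z_{\le j}$, choosing arbitrarily if this event has probability zero. They then run the remaining $i-1$ rounds, and the referee reads $\iota^i$ from $\bar z$.

In the true experiment, the lists are conditionally independent given $(\omega,z)$ and have exactly these laws. So the simulation is within total variation distance $t\sqrt{S/N}$ of the true experiment. This proves (11).

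It follows that $w_p\le2^{-t}+pt\sqrt{S/N}<2/3$. On the other hand, a $p$-pass algorithm gives a level-$p$ protocol in which each player writes the current memory state. If $\delta\le(s\Delta/4)^2$, the referee can compute the list above and win with probability at least $2/3$. Therefore $\delta>\epsilon\Delta^2/256=\Omega(\epsilon\Lambda)$. ∎

## V. Perturbation

A general linear map can preserve the length of a vector that is far from its row space. We show that it cannot also preserve the lengths of enough small perturbations of that vector. This transfers Theorem 4.1 to all linear embeddings, with exactly the square-root dependence of Theorem 3.2.

*Theorem 5.1:* Let $m\ge8k$, $k\ge L\log(LS)$ and $(mLS)^{10p}\le n\le2^m$. Consider a $p$-pass algorithm with $S$ bits of memory. Suppose that, on every stream of at most $n$ unit vectors in $\mathbb R^{6m}$ with $\epsilon_{opt}(k)\le\epsilon$, it outputs with probability at least $2/3$ a linear embedding into $\mathbb R^m$ with distortion at most $\delta$. Then

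$$\delta=\Omega\big(\epsilon\sqrt{\Lambda\log n/m}\big).$$

*Proof:* Let $\ell=\lfloor\log_5\sqrt n\rfloor$, so that $1\le\ell\le m$ and $\ell=\Theta(\log n)$. Split the $6m$ coordinates into at most $7m/\ell$ groups of size at most $\ell$. In each group, take a $1/2$-net of the unit sphere with at most $5^\ell$ points. Let $\mathcal N$ be the union of these nets.

Then $|\mathcal N|\le6m\sqrt n$. By considering the group on which a vector $z$ has the largest norm, we see that

$$\max_{w\in\mathcal N}\langle z,w\rangle\ge\|z\|\sqrt{\ell/(28m)}\qquad\text{for all }z\in\mathbb R^{6m}. \tag{12}$$

Take any stream allowed in Theorem 4.1, and put $\sigma=\sqrt\epsilon/3$. Replace each vector $v$ by the normalizations of $v+\sigma w$ and $v-\sigma w$, for all $w\in\mathcal N$. This needs no additional memory between input vectors.

The new stream has at most $12mn_0\sqrt n\le n$ vectors. Each is within $2\sigma/(1-\sigma)\le\sqrt\epsilon$ of the original optimal subspace, so the promise holds.

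Suppose that $\Phi$ has distortion at most $\delta$ on the new stream, and let $Q=\Phi^T\Phi-I$. Since $\|v\pm\sigma w\|^2\le2$, we have

$$|(v\pm\sigma w)^TQ(v\pm\sigma w)|\le2\delta.$$

Subtracting the two quadratic forms gives $|\langle Qv,w\rangle|\le\delta/\sigma$ for every $w\in\mathcal N$.

Let $W$ be the row space of $\Phi$. It contains $\Phi^T\Phi v=v+Qv$. By (12),

$$\operatorname{dist}(v,W)^2\le\|Qv\|^2\le\frac{252\,m\,\delta^2}{\epsilon\,\ell}.$$

Outputting $W$ therefore gives a $p$-pass orthonormal embedding algorithm with this distortion. Theorem 4.1 shows that the right-hand side is $\Omega(\epsilon\Lambda)$, and the result follows. ∎

The same reduction applies to the first instance in the proof of Theorem 4.1, which needs no memory bound. It shows that distortion $\Omega(\epsilon\sqrt{\log n/m})$ is unavoidable even offline, for $m\ge8$ and $m^{10}\le n\le2^m$. Theorem 3.2 attains this bound for $m\ge8k$ as soon as $L_p=O(m/k)$.

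## VI. Discussion

The lower bounds do not depend on infinite precision. Distortion is unchanged when an input vector is rescaled, and the geometric inequalities above tolerate small errors after adjusting constants. One may therefore round $v$ and $\sigma w$ to $O(\log(m/\epsilon))$ bits per coordinate before adding them. On such inputs, the state of our algorithm has size polynomial in $m$, $L$ and $p$. For large $k$, this is within the memory allowed by the lower bounds when, for example, $\epsilon=1/k$ and $m=O(kL)$.

Three ranges remain open. We have no matching bounds for orthonormal embeddings with $m<2k$, or for linear embeddings with $m<8k$. We do not determine the optimal linear distortion when $n>2^m$. Finally, our memory lower bounds do not cover $k<L\log(LS)$, where an algorithm may be able to exploit the very small dimension of the optimal subspace.
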